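# Tight Space Bounds for Stream Learning of Influence Probabilities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The STRIP algorithms of Kutzkov, Bifet, Bonchi and Gionis learn the influence probabilities of an $n$-user social network in one pass over its action log. To estimate all probabilities of at least $p$, with relative error $\varepsilon$ and overall failure probability $\delta$, they keep $O(k)$ words per user in the landmark model, where $k=\frac{1}{\varepsilon^2p}\log\frac n\delta$. The accompanying lower bound is $\Omega(n)$ bits.

We determine the one-pass space complexity up to a constant factor. We assume that no user repeats an action, that $k$ and all input quantities are polynomial in $n$, and that $\varepsilon,p,\delta$ are below absolute constants. If $\tau$ is the largest delay that counts as a propagation, the landmark model takes $\Theta(nk\log\frac\tau p)$ bits. Sliding windows with at most $w$ actions per user take $O(nk\log\frac\tau p\log w)$ bits. This is optimal when the window has length at least $2\tau$, $w\ge k^2$ and $\tau\ge\log^2w$. The lower bounds hold even when the network is a path.

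**Keywords.** Social influence, Streaming, Sliding windows, Space lower bounds.

## 1. INTRODUCTION

Models of diffusion in social networks attach an influence probability to every link. These probabilities have to be learned from a log of user actions, which is often too large to store. Kutzkov et al. [13] showed that a small min-wise sample of each user's actions is enough. Their linear-space algorithms (Theorems 4 and 5 of [13]) keep
$$k=\frac1{\varepsilon^2p}\log\frac n\delta$$
samples per user, up to a constant factor, and more in the sliding-window model. Each sample consists of a hash value and a time stamp.

Their lower bound of $\Omega(n)$ bits does not depend on the accuracy, the threshold, the confidence, the propagation delay or the window. In this paper we find the dependence on all of them. The number of samples is right, but a sample should cost $\Theta(\log(\tau/p))$ bits. It has to identify its action among about $1/p$ alternatives and locate it in a time interval of length about $\tau$.

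**Paper contributions and roadmap.** We assume throughout that no user repeats an action and that a word has $O(\log n)$ bits; Section 3 gives the precise model. All bounds below are in bits.

| Model | Upper bound [13] | Lower bound [13] | This paper |
|---|---|---|---|
| Landmark | $O(nk\log n)$ | $\Omega(n)$ | $\Theta(nk\log\frac\tau p)$ |
| Sliding window | $O(nk\log n\log w\log^2\frac1{\varepsilon p})$ | $\Omega(n)$ | $\Theta(nk\log\frac\tau p\log w)$ |

- We prove the lower bounds in the last column for one-pass algorithms and sufficiently small $\varepsilon,p,\delta$ (Section 4.1). The window bound needs a window of length at least $2\tau$, $w\ge k^2$ and $\tau\ge\log^2w$.

- We give a matching landmark algorithm (Section 4.2). For constant $\tau$ and $p$ it saves a factor of $\log n$ over STRIP. For $\tau/p=n^{\Omega(1)}$, our lower bound shows that STRIP was already optimal.

- We give a sliding-window algorithm that attains the stated bound for all window parameters (Section 4.3). Deciding whether a sample has expired costs only $O(\log\frac1p)$ bits per sample on average, independently of $\varepsilon$.

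- For Zipfian activity with exponent $0<z<1$, we estimate the landmark probabilities among the $b$ most active users (Section 5). For fixed $\varepsilon,p,\delta,z$ and up to logarithmic factors, the space falls from $b(n/b)^{1-z}$ in [13] to $b(n/b)^{\max\{0,1-2z\}}$.

Section 2 reviews earlier work and Section 6 concludes. The lower bound is proved in the Appendix.

## 2. BACKGROUND AND RELATED WORK

**Learning influence probabilities.** Influence probabilities are the input to influence maximization [12]. We use the Jaccard model of Goyal et al. [10], whose streaming version was introduced in [13]. We know of no later improvement of the bounds in [13]. The $\Omega(n)$ bound there allows a constant number of passes, whereas ours concern one pass.

**Compact samples.** Short fingerprints of min-wise samples are due to Li and König [14], and HyperMinHash [19] maintains such samples in a stream. Liu et al. [15] recently gave compact similarity sketches for sets that are dense in their universe. These sketches do not compare the times of common elements. Our estimator combines coordinated sampling by levels [8] with the random signs and buckets of [1, 4]. We store it using Elias's encoding of sorted lists [7].

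**Sliding windows.** Priority sampling over windows [2], applied to similarity in [6], already suggests $O(k\log w)$ words per user, but it stores full time stamps. We locate the window boundary with the waves of Gibbons and Tirthapura [9], a relative of exponential histograms [5]. Recording for each sample where it lies among the possible boundaries ordinarily costs $\log\frac1\varepsilon$ bits, as in the distinct-elements algorithm of [3]. We avoid this cost by truncating positions at a random digit. Random truncation is a known way to obtain unbiased estimators [18].

**Lower bounds.** Pagh et al. [17] proved a bound of order $1/(\varepsilon^2p)$, in our notation, for summarizing one set intersection with constant error probability. The closest result to our lower bound is by Molinaro et al. [16], building on Jayram and Woodruff [11]. They show that $n$ linear sketches estimating all join sizes with additive error need $\Omega(n\varepsilon^{-2}\log\frac n\delta\log M)$ bits, where $M$ bounds the vector entries.

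We take from [11, 16] the principle that joint success on $n$ instances forces error about $\delta/n$ on a typical one, and the technique of revealing higher-order digits to the receiver. Geometrically shrinking epochs come from [5, 3]. Our bound applies to arbitrary algorithms on insertion-only streams of sets. Its additional content is the dependence on $p$ and $\tau$, and the fact that all these factors multiply.

## 3. PRELIMINARIES

Logarithms are binary and $[r]=\{1,\dots,r\}$. The network is a directed graph $G=(V,E)$ on $n$ users. The stream consists of $s$ *events* $(u,a,t)$, each saying that user $u$ performed action $a$ at the integer time $t\ge0$. Events arrive in nondecreasing order of time. A user performs each action at most once, as is implicit in the algorithms of [13], which keep one time stamp per sampled action.

Fix an integer $\tau\ge1$. An action *propagates* from $u$ to $v$ if they perform it at times $t_u,t_v$ with $0<t_v-t_u\le\tau$. Let $A^\tau_{u2v}$ be the set of such actions and $A_{u|v}$ the set of actions performed by $u$ or $v$. Then
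$$p_{uv}=|A^\tau_{u2v}|\,/\,|A_{u|v}|,$$
with $0/0=0$. In the *landmark model* all events so far are relevant. In the *sliding-window model*, the relevant events at time $t$ are those in $(t-W,t]$. A known number $w\ge2$ bounds the events of one user in any window.

Let $0<\varepsilon,p,\delta\le1/2$. An algorithm is *correct* if the following holds for every fixed stream and query time: with probability at least $1-\delta$, it returns a $(1\pm\varepsilon)$-approximation of $p_{uv}$ simultaneously for all arcs with $p_{uv}\ge p$. Our algorithms do not store $G$, and they achieve the stronger guarantee
$$|\tilde p_{uv}-p_{uv}|\le\varepsilon\max\{p,p_{uv}\}\tag{1}$$
simultaneously for all ordered pairs of distinct users.

We assume that action identifiers, time stamps, $s,\tau,W,w$ and $k$ are at most $n^{O(1)}$. Operations on $O(\log n)$-bit words, including finite-field arithmetic, take unit time. Space bounds are worst-case, and our upper bounds include the hash functions.

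The algorithms use $\gamma=\varepsilon/10$ and $R=\lceil8\ln(3n^2/\delta)\rceil$. Let $P$ and $K$ be the smallest powers of two with $P\ge1/p$ and $K\ge512/(\gamma^2p)$. Thus $P\le K$ and $KR=O(k)$.

**Influence as three joins.** For each *type* $c\in\{0,1,2\}$ we give an event $e=(u,a,t)$ a *key* $x_e$ and a *label*.

- For $c=0$ the key is $a$, the label is empty, and all labels are *compatible*.
- For $c\in\{1,2\}$ write $t+(c-1)\tau=2\tau i+o$ with $0\le o<2\tau$. The key is $(a,i)$ and the label is $o$. An ordered pair of labels $(o,o')$ is compatible if $o<\tau$ and $0<o'-o\le\tau$.

For each type, the events of one user have distinct keys. Let $S_u,S_v$ be sets of events of $u$ and $v$. We write $J_c$ for the number of pairs in $S_u\times S_v$ with equal keys and compatible labels, and put $D=\max\{|S_u|,|S_v|\}$.

Clearly $J_0$ counts common actions. Exactly one of the types 1 and 2 gives an event at time $t$ a label below $\tau$, and for that type all times in $[t,t+\tau]$ have the same $i$. Hence $J_1+J_2$ counts propagated actions.

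**LEMMA 1.** *Suppose that $S_u$ and $S_v$ consist of relevant events of $u$ and $v$, and that each omits at most a $\gamma p$ fraction of its user's relevant events. If $|\tilde J_c-J_c|\le\gamma(J_c+pD)$ for $c=0,1,2$, then*
$$\tilde p_{uv}=\frac{\tilde J_1+\tilde J_2}{|S_u|+|S_v|-\tilde J_0}\tag{2}$$
*satisfies (1). When $D=0$ we return 0.*

PROOF. If $D=0$ there are no relevant events. Otherwise let $U=|A_{u|v}|\ge D$ and $\pi=\max\{p,p_{uv}\}$. At most $2\gamma pU$ events are omitted, and each changes the number of propagated actions and the size of the union by at most one.

The numerator of (2) therefore differs from $p_{uv}U$ by at most $2\gamma pU+\gamma(p_{uv}U+2pU)\le5\gamma\pi U$. The denominator differs from $U$ by at most $2\gamma pU+\gamma(U+pU)\le3\gamma U$. So the error is at most $8\gamma\pi/(1-3\gamma)\le\varepsilon\pi$. □

**The basic estimator.** We run $R$ independent *copies* for each type. A copy has three independent hash functions on keys, shared by all users and stored in $O(1)$ words:

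- A pairwise independent function with uniform $\omega$-bit values, where $\omega=O(\log n)$ and $2^\omega\ge s$ (and $2^\omega\ge w$ for windows). The *level* $\ell(x)$ is the number of trailing zeros of the value. Thus $\Pr[\ell(x)\ge j]=2^{-j}$ for $j\le\omega$.
- A pairwise independent *bucket* $g(x)\in[KP]$.
- A 4-wise independent *sign* $\sigma(x)\in\{-1,1\}$.

Fix a type, a level $j\le\omega$ and sets $S_u,S_v$. Let $\mathcal J$ be the set of pairs counted by $J=J_c$. Give each event a nonnegative random *multiplier* $\xi_e$ with mean 1 and second moment $\mu_e$. The multipliers are independent of each other and of the hash functions. Define
$$\hat J=2^j\sum\xi_e\xi_f\,\sigma(x_e)\sigma(x_f),\tag{3}$$
summing over $(e,f)\in S_u\times S_v$ with compatible labels, equal buckets, and both levels at least $j$.

**LEMMA 2.** *We have $\mathbb E\hat J=J$ and*
$$\operatorname{Var}\hat J\le2^j\sum_{(e,f)\in\mathcal J}\mu_e\mu_f+\frac{2p}{K}\Big(\sum_{e\in S_u}\mu_e\Big)\Big(\sum_{f\in S_v}\mu_f\Big).$$
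*If $j=0$ and all multipliers equal 1, the first term can be omitted.*

PROOF. Write $\hat J=\hat J'+\hat J''$, where $\hat J'$ collects the pairs with equal keys. Its terms are $2^j\xi_e\xi_f\mathbf 1[\ell(x_e)\ge j]$ for $(e,f)\in\mathcal J$. They involve distinct keys and distinct events, so they are pairwise independent. Each has mean 1 and second moment $2^j\mu_e\mu_f$. In the special case they are constant.

Conditioned on everything except $\sigma$, the sum $\hat J'$ is fixed and $\hat J''$ has mean zero. So $\mathbb E\hat J''=0$, and the two sums are uncorrelated.

Let $T_{ef}$ be the contribution to $\hat J''$ of a compatible pair with distinct keys. Then $\mathbb ET_{ef}^2=\mu_e\mu_f/(KP)$. By 4-wise independence, two such terms are uncorrelated unless they involve the same unordered pair of keys. Each unordered pair occurs at most twice. Hence $\mathbb E(\hat J'')^2\le2\sum\mathbb ET_{ef}^2$, and the bound follows from $1/P\le p$. □

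**LEMMA 3.** *Let $S_u,S_v$ be fixed sets as in Lemma 1. Suppose that in each copy $\operatorname{Var}\hat J\le64D(J+pD)/K$, and that the value computed by the algorithm equals $\hat J$ with probability at least $7/8$. Let $\tilde J_c$ be the median over the copies of type $c$. Then (2) satisfies (1) with probability at least $1-\delta/n^2$.*

PROOF. The choice of $K$ gives $8\operatorname{Var}\hat J\le\gamma^2(J+pD)^2$. By Chebyshev's inequality, a copy computes a value within $\gamma(J+pD)$ of $J$ with probability at least $3/4$. By Hoeffding's inequality, each of the three medians fails with probability at most $e^{-R/8}\le\delta/(3n^2)$. Now apply Lemma 1. □

**Compact lists.** The *record* of an event holds its bucket, $O(\log\frac\tau p)$ bits of data including its sign and label, and a variable-length *tag* of $O(\log n)$ bits. The *size* of a record is one plus the length of its tag. To *prune* a list is to remove records, smallest first, until the total size is at most $128K$.

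**LEMMA 4.** *A list that is occasionally pruned can be maintained in $O(K\log\frac\tau p)$ bits, using $O(K)$ words of scratch space shared by all lists. Inserting a record takes amortized time $O(\log K)$ per unit of size. Reading the list in bucket order, or rewriting it, takes time $O(K)$.*

PROOF. The list has a sorted part of total size at most $128K$ and a buffer of total size at most $K/\log K$.

In the sorted part, split each bucket into a high part with $K$ values and a low part with $P$ values. Write the differences of consecutive high parts in unary, using $O(K)$ bits in all. Write the low parts and the data in full, and write each tag in a self-delimiting form of at most twice the record's size. Buffered records are written with their full buckets. Both parts take $O(K\log\frac\tau p)$ bits.

When an insertion would overfill the buffer, we unpack all records into the scratch space, prune, sort and repack. Since $KP\le K^2$, counting sort and radix sort do this in time $O(K)$. We charge this to the size, more than $K/\log K$, inserted since the buffer was last empty. □

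## 4. LINEAR SPACE

### 4.1 Lower bound

Consider an arc $(u,v)$ after $u$ has acted and before $v$ has. By choosing what $v$ does next, we can test any one of about $1/p$ groups of $u$'s actions. By choosing when $v$ acts, we can test any one of about $\log\tau$ binary digits of their time stamps. By choosing when to query, we can test any one of about $\log w$ epochs of the window. The memory must be ready for every such test, and each test accounts for about $\varepsilon^{-2}\log(n/\delta)$ bits per arc. A second construction, which uses the identities of the actions, gives the factor $\log(1/p)$. The Appendix contains the proof.

**THEOREM 1.** *Let $n\ge2^{12}$, $\varepsilon\le2^{-8}$, $p\le1/15$ and $\delta\le1/4$. Let $G$ contain $\lfloor n/2\rfloor$ vertex-disjoint arcs, as a directed path does. Consider a correct one-pass algorithm, which may know $G$ and have free access to a random string.*

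*(a) In the landmark model it uses $\Omega(nk\log\frac\tau p)$ bits.*

*(b) In the sliding-window model with $W\ge2\tau$, it uses $\Omega(Lnk\log\frac{\tau}{Lp})$ bits for every integer $1\le L\le\min\{\tau,\log(w/k)\}$. In particular, if $w\ge k^2$ and $\tau\ge\log^2w$, it uses $\Omega(nk\log\frac\tau p\log w)$ bits.*

*The hard streams use $O(k/p)$ distinct actions in (a) and $O(w/p)$ in (b).*

### 4.2 Landmark model

For each user $u$ we keep the number $c_u$ of events seen so far. Let $j_u$ be the least $j\ge0$ with $c_u\le K2^j$. Each copy keeps one list per user, for events of level at least $j_u$. The tag stores the excess of the level over $j_u$ in unary. Algorithm 1 gives the details.

```
Algorithm 1: LANDMARK MODEL

UPDATE(u, a, t)
  increment c_u
  for each copy, with x the key of the event:
    if j_u has just increased:
      delete u's records with empty tags; shorten the others by one bit
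    if ℓ(x) ≥ j_u:
      insert a record with a tag of length ℓ(x) − j_u

ESTIMATE(u, v)
  j ← max(j_u, j_v)
  in each copy, evaluate (3) on the stored records, with all ξ_e = 1
  take the median for each type and return (2)
```

**THEOREM 2.** *In the landmark model, Algorithm 1 makes one pass, uses $O(nk\log\frac\tau p)$ bits, and satisfies (1) for all pairs with probability at least $1-\delta$. Its expected amortized time per event is $O(\log\frac1{\varepsilon p}\log\frac n\delta)$, and its expected time per queried pair is $O(k)$.*

PROOF. Let $S_u,S_v$ contain all events of $u$ and $v$. If $j\ge1$, then $2^j<2D/K$. Lemma 2, with its special case for $j=0$, gives $\operatorname{Var}\hat J\le2D(J+pD)/K$.

The computed value equals $\hat J$ unless pruning has removed a record of level at least $j$. Suppose this happens to $u$ while $j_u=i$, where $i\le j$. Records of lower level are smaller and are removed first. Therefore
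$$F_i=\sum_e(1+\ell(x_e)-i)\,\mathbf 1[\ell(x_e)\ge j]>128K,$$
where the sum is over the first $K2^i$ events of $u$, or all of them if there are fewer. Each summand has mean at most $(2+j-i)2^{-j}$. By Markov's inequality, the probability that some $F_i$ exceeds $128K$ is at most
$$\frac1{128}\sum_{d\ge0}(2+d)2^{-d}=\frac6{128}.$$
For the two users together it is below $1/8$. Lemma 3 and a union bound over the pairs prove correctness.

There are $3Rn$ lists. Counters, hash functions and scratch space add $O(n+R+K)$ words, which is $O(nk)$ bits.

An event inserts expected size at most 2 into each copy, and rewrites of a list for a change of level are at least $K$ events apart. Lemma 4 gives the update time. A query reads two lists per copy and visits the pairs with equal buckets. Of these, $O(K)$ have equal keys, and in expectation at most $D^24^{-j}/(KP)\le K$ have distinct keys. □

### 4.3 Sliding window model

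Give the events of user $u$ the *ranks* $0,\dots,c_u-1$ in order of arrival. We keep $c_u$ and three structures for each user.

**Recent events.** The last $K$ events are stored in full.

**The boundary.** Let $H=\lceil2/(\gamma p)\rceil$. For each $0\le i\le\lceil\log w\rceil$, we store the ranks and times of the last $H$ events whose rank is a multiple of $2^i$. At query time, let $r_u$ be the least stored rank whose time is in the window, or $c_u$ if there is none. Let $S_u$ consist of the events of rank at least $r_u$.

**Samples.** For each $1\le j\le\lceil\log w\rceil$, we cut the ranks into consecutive *blocks* of length $K2^j$. Each copy keeps a list for the block of the latest event and one for the preceding block. An event is inserted into its block's list if its level is at least $j$.

A record must also tell us whether its event lies in $S_u$, although $r_u$ is unknown at insertion. Put $\lambda=K2^j/P$, and call $\phi_e=\operatorname{rank}(e)/\lambda$ the *position* of $e$. The data of the record include $\lfloor\phi_e\rfloor\bmod P$. With fresh random bits we draw a *precision* $\rho_e\in\{0,\dots,\log\lambda\}$, with $\Pr[\rho_e\ge i]=2^{-i}$ in this range. The tag consists of the first $\rho_e$ octal digits of the fractional part of $\phi_e$. The record and its block then determine $\lfloor8^i\phi_e\rfloor$ for every $i\le\rho_e$.

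```
Algorithm 2: SLIDING WINDOW MODEL

ESTIMATE(u, v)
  compute r_u, r_v and D = max(c_u − r_u, c_v − r_v)
  if D ≤ K: compute J_0, J_1, J_2 from the recent events; return (2)
  j ← least integer with D ≤ K·2^j
  in each copy:
    for each record e in the two lists of u for j (and likewise for v):
      find the least i ≤ ρ_e with ⌊8^i φ_e⌋ > ⌊8^i (r_u − 1)/λ⌋
      ξ_e ← 2^i if such an i exists, and 0 otherwise
    evaluate (3)
  take the median for each type and return (2)
```

**THEOREM 3.** *In the sliding-window model, Algorithm 2 makes one pass, uses $O(nk\log\frac\tau p\log w)$ bits, and at any fixed query time satisfies (1) for all pairs with probability at least $1-\delta$. Its update and query times are as in Theorem 2.*

PROOF. We first check that $S_u$ meets the hypothesis of Lemma 1. Let $u$ have $d$ events in the window, and let $i\ge0$ be least with $d\le H2^i$. At most $H$ of their ranks are multiples of $2^i$, and all of those are stored. So $S_u$ omits fewer than $2^i$ events. This means none if $i=0$, and otherwise fewer than $2d/H\le\gamma pd$. The set $S_u$ does not depend on any random choice.

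If $D\le K$, the values $J_c$ are computed exactly. Assume $D>K$. Then $1\le j\le\lceil\log w\rceil$, the set $S_u$ lies in the two retained blocks, and
$$2^j<2D/K,\qquad\lambda<2pD.$$

Put $\phi^*=(r_u-1)/\lambda$. An event outside $S_u$ has $\phi_e\le\phi^*$, so its multiplier is zero. For $e\in S_u$, let its *depth* $i(e)$ be the least $i\ge0$ with $\lfloor8^i\phi_e\rfloor>\lfloor8^i\phi^*\rfloor$. Since $\phi_e-\phi^*\ge1/\lambda$, we have $i(e)\le\log\lambda$. Thus $\xi_e=2^{i(e)}$ with probability $2^{-i(e)}$, and $\xi_e=0$ otherwise. This gives $\mathbb E\xi_e=1$ and $\mu_e=2^{i(e)}$. For the analysis, we imagine a precision drawn for every event, sampled or not.

An event of depth $i\ge1$ satisfies $0<\phi_e-\phi^*<8^{1-i}$, so there are at most $\lambda8^{1-i}$ such events. Summing over $i$ gives
$$\sum_{e:\,i(e)\ge1}\mu_e\le\frac{8\lambda}3,\qquad\sum_{e:\,i(e)\ge1}\mu_e^2\le8\lambda .$$
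The same bounds hold for $v$. Hence $\sum_{e\in S_u}\mu_e\le D+8\lambda/3\le4D$, and likewise for $S_v$. Each event belongs to at most one pair of $\mathcal J$, so
$$\sum_{(e,f)\in\mathcal J}\mu_e\mu_f\le\frac12\sum_{(e,f)\in\mathcal J}(\mu_e^2+\mu_f^2)\le J+8\lambda\le J+16pD.$$
Lemma 2 now gives
$$\operatorname{Var}\hat J\le\frac{2D}K(J+16pD)+\frac{32pD^2}K\le\frac{64D}K(J+pD).$$

The expected total size inserted into one list is at most $K(1+3\,\mathbb E\rho_e)\le4K$. So the list loses a record with probability at most $1/32$. A copy consults four lists, and therefore computes $\hat J$ with probability at least $7/8$. Lemma 3 and a union bound prove correctness.

A user has $O(R\log w)$ lists. The other two structures take $O(K+H\log w)$ words, which is $O(k\log w)$ bits. This proves the space bound.

In each copy, an event enters at most one list in expectation. For each $j$, a new block begins once every $K2^j$ events. The boundary structure takes constant amortized time per event and $O(H\log w)=O(k)$ time per query. The rest of the time analysis is as in Theorem 2. □

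## 5. SUBLINEAR SPACE

Lemma 1 tolerates missing events, so we need not sample a user until the user has become active. Suppose, as in [13], that the $i$th most active user performs $f_i=f_1i^{-z}$ actions. We detect active users with the following property of CountSketch.

**FACT 1** ([4]). *Let $\beta\ge8B$. There is a sketch with $O(\beta\log(s/\delta))$ counters for which the following holds with probability at least $1-\delta$. At every event, it estimates the number of events so far of the acting user with additive error at most $8(\sum_{i>B}f_i^2/\beta)^{1/2}$.*

We keep a table of at most $B$ users. An entry holds the estimate from the user's latest event, and the structures of Algorithm 1 for the events since the user last entered. When a user outside the table acts, the user enters if there is room. Otherwise the user replaces the entry with the smallest estimate, provided that the new estimate is larger.

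**THEOREM 4.** *Let $0<z<1$ and $b\le n$, and put*
$$B=\Big\lceil b\Big(\frac{30}{\varepsilon p}\Big)^{1/z}\Big\rceil,\qquad\beta=\Big\lceil8B+64B^{2z}\sum_{B<i\le n}i^{-2z}\Big\rceil.$$
*In the landmark model, one pass and $O(Bk\log\frac\tau p+\beta\log n\log\frac n\delta)$ bits suffice to satisfy (1), with probability at least $1-\delta$, for all pairs among the $b$ most active users at the end of the stream.*

PROOF. Run CountSketch and Algorithm 1 independently, each with failure probability $\delta/2$. Let $\eta=\gamma pf_b/3$. Then $f_i\le\eta(B/i)^z$, so we may condition on all CountSketch errors being at most $\eta$. A user whose estimate reaches $2\eta$ has at least $\eta$ events, and is therefore among the $B$ most active.

Once a user has at least $3\eta$ events, that user's estimates are at least $2\eta$. Refusing or evicting this user would require $B$ other users with estimates of at least $2\eta$, which is impossible. Thus each of the $b$ most active users ends in the table, having missed fewer than $3\eta=\gamma pf_b$ events.

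The retained events do not depend on the hash functions of Algorithm 1. The proof of Theorem 2 applies with these events as $S_u$ and $S_v$. The table and the CountSketch account for the two terms of the space bound. □

For fixed $\varepsilon,p,\delta,z$, the space is $b(n/b)^{\max\{0,1-2z\}}$ up to factors polylogarithmic in $n$. Theorem 6 of [13] has exponent $1-z$, but a better dependence on $\varepsilon$ and $p$.

## 6. CONCLUSION AND FUTURE WORK

For small $\varepsilon,p,\delta$, we have determined the one-pass space complexity of learning influence probabilities in the landmark model. We have done the same for sliding windows in the range of Theorem 1(b). Our results are theoretical, and we have not optimized constants or run experiments.

It remains open to find tight window bounds outside that range, in particular for very small $\tau$. We also do not know how much additional passes help, or whether Theorem 4 is optimal.

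## 8. APPENDIX

We prove Theorem 1. Let $\nu=\lfloor n/2\rfloor$, and let $M$ be the largest multiple of 8 below $(72\varepsilon)^{-2}$. Put
$$r=\Big\lfloor\frac15\log\frac{\nu}{192\delta}\Big\rfloor,\qquad N=rM.$$
The hypotheses of the theorem give $M\ge8$, $r\ge1$, $N\le pk$ and $N=\Omega(pk)$. For an integer $q\ge2$ and $x,y\in[q]^{qN}$, define
$$Z(x,y)=N+|\{l:x_l=y_l\}|.$$
We say that $y$ *separates* $x$ and $x'$ if no number is a $(1\pm\varepsilon)$-approximation of both $Z(x,y)$ and $Z(x',y)$.

**LEMMA 5.** *If $x$ and $x'$ differ in at least $qN/8$ positions, then a uniformly random $y$ separates them with probability at least $\alpha=32^{-r}/4$.*

PROOF. Put
$$\eta_l=\mathbf 1[y_l=x_l]-\mathbf 1[y_l=x'_l],\qquad\theta_l=\mathbf 1[y_l=x_l]+\mathbf 1[y_l=x'_l].$$
The $\eta_l$ are independent and symmetric, and $\mathbb E\theta_l=2/q$. Choose $r$ disjoint groups of $qM/8$ positions where $x$ and $x'$ differ.

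Let $\Delta$ be the sum of $\eta_l$ over one group. Then $\mathbb E\Delta^2=M/4=:V\ge2$ and $\mathbb E\Delta^4\le V+3V^2\le4V^2$. The Paley–Zygmund inequality gives
$$\Pr[\Delta^2\ge V/4]\ge(3/4)^2V^2/\mathbb E\Delta^4\ge9/64.$$
By symmetry, $\Delta\ge\sqrt M/4$ with probability at least $9/128$. The sum of $\theta_l$ over the group has mean $M/4$, so it exceeds $8M$ with probability at most $1/32$. Thus, with probability at least $5/128>1/32$, the group has both $\Delta\ge\sqrt M/4$ and $\sum\theta_l\le8M$.

Over the positions outside the groups, $\sum\eta_l\ge0$ with probability at least $1/2$, and $\sum\theta_l>8N$ with probability at most $1/4$. By independence, with probability at least $\alpha$ we have
$$Z(x,y)-Z(x',y)\ge r\sqrt M/4>18\varepsilon N,\qquad Z(x,y)+Z(x',y)\le18N.$$
These imply $(1-\varepsilon)Z(x,y)>(1+\varepsilon)Z(x',y)$. □

A *layer* is a uniformly random matrix $X$ with rows $X_1,\dots,X_\nu\in[q]^{qN}$.

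**LEMMA 6.** *Let $X,Y$ be layers and $\Pi,Q$ random variables. Suppose that $Q$ is independent of $X$, and that $Y$ is independent of $(X,\Pi,Q)$. Suppose also that some function of $(\Pi,Q,Y)$ returns $(1\pm\varepsilon)$-approximations of all $Z(X_i,Y_i)$ simultaneously with probability at least $1-\delta$. Then*
$$I(X;\Pi\mid Q)\ge\nu qN\log q/20.$$

PROOF. Given a value of $(\Pi,Q)$, call a matrix $x$ *good* if the function fails for $x$ with probability at most $3\delta/2$ over $Y$. By Markov's inequality, $X$ is good with probability at least $1/3$.

Let $x,x'$ be good for the same value of $(\Pi,Q)$. Let $F$ be the number of rows in which they differ in at least $qN/8$ positions. With probability at least $1-3\delta$ the output is valid for both matrices, and then no $Y_i$ separates $x_i$ and $x'_i$. The rows of $Y$ are independent, so Lemma 5 gives
$$e^{-\alpha F}\ge(1-\alpha)^F\ge1-3\delta\ge e^{-6\delta}.$$
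Hence $F\le24\delta\cdot32^r\le\nu/8$. It follows that $x$ and $x'$ differ in at most a quarter of their $\Lambda=\nu qN$ entries.

The good matrices therefore lie in a Hamming ball of radius $\Lambda/4$. The binary entropy of $1/4$ is below $0.812$, so their number is at most
$$2^{0.812\Lambda}(q-1)^{\Lambda/4}\le q^{5\Lambda/6}.$$
Conditioning on whether $X$ is good, we obtain
$$H(X\mid\Pi,Q)\le1+\Big(\frac13\cdot\frac56+\frac23\Big)\Lambda\log q=1+\frac{17}{18}\Lambda\log q.$$
Since $H(X\mid Q)=\Lambda\log q$ and $\Lambda\ge180$, the lemma follows. □

PROOF (of Theorem 1). Let $(u_i,v_i)$, $i\in[\nu]$, be vertex-disjoint arcs. For part (a) take $L=1$. Put
$$T=\lfloor\tau/L\rfloor,\qquad\kappa=\lfloor1/(15p)\rfloor\ge1,\qquad\Gamma=(4\kappa+1)N\le N/(3p).$$

We describe two gadgets. In each, $u_i$ performs $\Gamma$ actions at times in $[0,T)$, determined by a sequence of independent layers. To *test* one layer $X$ against an independent layer $Y$, user $v_i$ performs at most $\Gamma$ actions at times in $[\tau,\tau+T)$. These events depend only on $Y$ and on the layers preceding $X$. Exactly $Z_i=Z(X_i,Y_i)$ actions will propagate. Both gadgets include $N$ *padding* actions, which $u_i$ performs at time 0 and $v_i$ at time $\tau$.

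*The identity gadget.* There is one layer, with $q=4\kappa$. For each $l\in[qN]$, user $u_i$ performs the action $(l,X_{i,l})$ at time 0, and $v_i$ performs $(l,Y_{i,l})$ at time $\tau$. Then $Z_i$ actions propagate, and the union has size $2\Gamma-Z_i$.

*The time gadget.* This gadget is used when $d=\lfloor\log T\rfloor\ge1$. There are $\kappa d$ layers $X^{h,c}$ with $q=2$, where $h\in[\kappa]$ and $c\in[d]$, ordered lexicographically. User $u_i$ performs every action $(h,l,y)\in[\kappa]\times[2N]\times[2]$. Its time is the $d$-digit binary number whose $c$th most significant digit is $\mathbf 1[X^{h,c}_{i,l}=y]$.

To test $X^{h,c}$, user $v_i$ performs $(h,l,Y_{i,l})$ for each $l\in[2N]$, at time $\tau+t^*$. The $d$-digit number $t^*$ agrees in its first $c-1$ digits with the time $t$ at which $u_i$ performed this action. Its $c$th digit is 1 and its remaining digits are 0. Thus $t^*$ is determined by $Y$ and the earlier layers.

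The delay $\tau+t^*-t$ is positive because $t<T\le\tau$. It is at most $\tau$ exactly when $t\ge t^*$, that is, when $X^{h,c}_{i,l}=Y_{i,l}$. So $Z_i$ actions propagate, and the union has size $\Gamma$.

*The stream.* Fix one of the two gadgets. For each *epoch* $e=0,\dots,L-1$, take an independent instance of it with its own actions. Replace every action by $m_e=2^{L-1-e}$ distinct replicas, and shift all times by $eT$. Order the layers first by epoch and then as within the gadget.

Feed the events of all users $u_i$ to the algorithm in order of time. They all occur before time $LT\le\tau$. Let $\Pi$ be the resulting memory state.

To test a layer of epoch $e$, continue from $\Pi$ with the corresponding events of the users $v_i$, replicated and shifted in the same way. In part (a), query at the end. In part (b), query at time $eT+W-1$. Because $W\ge2\tau\ge\tau+T$, the window then contains exactly the epochs $e,\dots,L-1$ and the events of the test. In part (b) each user has at most $2^L\Gamma\le w$ events in total, so the stream is admissible.

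The epochs after $e$ add $(m_e-1)\Gamma$ actions to the union, and none of these propagates. Dividing numerator and denominator by $m_e$ gives
$$p_{u_iv_i}=\frac{Z_i}{C-\chi Z_i},$$
where $C\le3\Gamma$ is a known number, and $\chi$ is 1 for the identity gadget and 0 for the time gadget. In particular, $p_{u_iv_i}\ge N/(3\Gamma)\ge p$. So with probability at least $1-\delta$ the algorithm approximates all $\nu$ of these probabilities.

We have $Z_i=\psi(p_{u_iv_i})$ for $\psi(t)=Ct/(1+\chi t)$. The function $\psi$ is increasing and $\psi(t)/t$ is nonincreasing. Hence $\psi$ maps a $(1\pm\varepsilon)$-approximation of $p_{u_iv_i}$ to a $(1\pm\varepsilon)$-approximation of $Z_i$.

*Counting bits.* Lemma 6 now applies to every layer, with $Q$ consisting of the algorithm's random string and all preceding layers. By the chain rule, the resulting mutual informations sum to at most $H(\Pi)$, which is at most the number of bits of memory. The two gadgets give the respective bounds
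$$\frac{L\nu\cdot4\kappa N\log(4\kappa)}{20}=\Omega\Big(Lnk\log\frac1p\Big),\qquad\frac{L\kappa d\cdot2\nu N}{20}=\Omega\big(Lnk\lfloor\log T\rfloor\big).$$
The larger of these is $\Omega(Lnk\log\frac\tau{Lp})$. This proves (a) and the first claim of (b).

If $w\ge k^2$ and $\tau\ge\log^2w$, take $L=\lfloor\frac12\log w\rfloor$. Then $L\le\log(w/k)$ and $L\le\sqrt\tau$, so $\log\frac\tau{Lp}\ge\frac12\log\frac\tau p$. This proves the second claim of (b).

Finally, all arcs draw on the same set of actions. Its size is $O(2^L\kappa^2N)$, which is $O(k/p)$ in (a) and $O(w/p)$ in (b). □
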